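# Multilevel Newton Without the Fine Level: Optimal Orders of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive multilevel Newton method of Tsipinakis, Parpas and Voigt converges quadratically, but it may fall back on the full Hessian. We determine how much of this rate survives without that option, for strongly convex functions on $\mathbb R^n$ with bounded and Lipschitz continuous Hessians. In each round a method evaluates the function, its gradient, and one coarse Hessian $R\nabla^2f\,R^\top$ of dimension at most $s$. Adaptivity, randomization, memory and arithmetic are unrestricted. The optimal local R-order per round is the golden ratio $1.618\ldots$ for $s=n-1$. It is $1.465\ldots$ for all $n/2+2\le s\le n-3$, and $1.324\ldots$ for all $n/\sqrt5\le s<n/2-2$. As $n/s\to\infty$ it is $1+(1+o(1))\ln m/m$, where $m<n$ solves $(n-m)^2=ms^2$. In particular, no choice of random matrices makes the randomized subspace Newton method quadratically convergent on this class when $s<n$.

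**Key words.** Multilevel methods, subspace Newton methods, order of convergence, oracle lower bounds.

**MSC codes.** 90C25, 90C60, 49M15, 65K05.

## 1. Introduction

Suppose that $f:\mathbb R^n\to\mathbb R$ is strongly convex, with a bounded and Lipschitz continuous Hessian, and that we wish to compute its minimizer $x^*$ to high accuracy. Multilevel and subspace Newton methods [7, 9] avoid the full Hessian by taking coarse steps

$$x_{k+1}=x_k-R_k^\top\big(R_k\nabla^2f(x_k)R_k^\top\big)^{-1}R_k\nabla f(x_k),\qquad R_k\in\mathbb R^{s\times n}.\tag{1.1}$$

With the usual restriction operators $R_k$, these steps converge only linearly in general.

Tsipinakis, Parpas and Voigt [16] recover a quadratic rate. Their AML–Newton method tests each coarse step at its trial point and takes a full Newton step when all coarse levels fail. They ask whether suitable random operators can produce a quadratic rate in (1.1), and they propose a variant that never visits the fine level. Both suggestions lead to one question:

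> *What is the highest order of convergence that gradients and $s$-dimensional coarse Hessians can support?*

### Optimal Orders for Multilevel Methods

We count *rounds*, each consisting of one function value, one gradient and one coarse Hessian of dimension at most $s$. Let $\tau(n,s)$ be the optimal local R-order per round (section 2.1), and let $\lambda_N>1$ solve $\lambda^N=\lambda^{N-1}+1$. We prove the following values.

| Coarse dimension | Range for $n=1000$ | $\tau(n,s)$ |
|---|---|---|
| $s=n$ | $1000$ | $\lambda_1=2$ |
| $s=n-1$ | $999$ | $\lambda_2=1.618\ldots$ |
| $n/2+2\le s\le n-3$ | $502,\dots,997$ | $\lambda_3=1.465\ldots$ |
| $n/\sqrt5\le s<n/2-2$ | $448,\dots,497$ | $\lambda_5=1.324\ldots$ |

Thus leaving out a single dimension already destroys the quadratic rate. Leaving out almost half of the dimensions costs no more than leaving out three. For small coarse spaces we obtain

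$$\tau(n,s)-1\sim 2\Big(\frac sn\Big)^2\ln\frac ns\quad(\sqrt n\ll s\ll n),\qquad \tau(n,s)-1\sim\frac{\ln n}{n}\quad(s\ll\sqrt n).\tag{1.2}$$

These are statements about evaluations. The methods that attain them store and invert $n\times n$ matrices, and we make no claim about their running time.

### Related Work

The closest negative result is due to Fuji, Poirion and Takeda [6]. They show that their regularized subspace Newton iteration with Gaussian sketches is not superlinear near a strongly convex minimizer. Superlinear rates are known for low-rank problems or models [6, 17], and for quasi-Newton updates that use the products $\nabla^2f\,R^\top$ [10, 11]. Such products contain more information than a coarse Hessian. Recent multilevel work [18] concerns global rates. Oracle lower bounds are available when full Hessians are evaluated at every iteration [1] or periodically [20]. We know of no earlier bound below two on the order of general methods that use coarse Hessians.

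Bounding an order by perturbations that a method cannot detect goes back to Brent, Winograd and Wolfe [3] and Woźniakowski [19]. Gaussian conditioning on adaptive observations is standard in information-based complexity [15], and Gaussian models of zero finding appear in [12]. The numbers $\lambda_N$ are the classical orders of secant-type methods [8, 13]. Our algorithms borrow the reuse of a Hessian from Shamanskii [14] and Brent [2], and the use of an old Hessian as a preconditioner from Deng and Wang [5]. They also rely on a theorem of Carlini, Catalisano and Geramita [4].

### Contributions

For the function class and the rounds described above, our results are as follows.

1. We find $\tau(n,s)$ exactly for all but at most five values of $s\ge n/\sqrt5$ (Theorem 4.3).
2. We find the asymptotics of $\tau(n,s)-1$, with the sharp constant, whenever $n/s\to\infty$ (Theorem 4.6). For $\sqrt n\ll s\ll n$ they are attained by iteration (1.1) itself, with adaptively chosen $R_k$.
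3. Our limits on the order hold almost surely for random objectives whose law does not depend on the method. This answers the question of [16] about random operators in the negative.

## 2. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbb B$ for the closed unit ball of $\mathbb R^n$, and $\mathbb S^n$ for the symmetric matrices with the Frobenius norm $\|\cdot\|_F$. For $A\in\mathbb S^n$ and a subspace $V$, the symbol $A|_V$ denotes the bilinear form $(u,v)\mapsto u^\top Av$ on $V\times V$. Knowing $RAR^\top$ is the same as knowing $A|_V$ for the row space $V$ of $R$.

Fix $0<\mu<M$ and $L>0$. The class $\mathcal F$ consists of the functions $f\in C^2(\mathbb R^n)$ such that

$$\mu I\preceq\nabla^2f(x)\preceq MI,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|\quad\text{for all }x,y.$$

After scaling $f$ we may assume $\mu<1<M$. Throughout, $1\le s\le n$.

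### 2.1. The Multilevel Framework with Memory

An *$s$-method* is given $x_0$. In round $k=0,1,\dots$ it performs two operations, in this order.

1. It chooses $x_k$ (if $k\ge1$) and receives $f(x_k)$ and $\nabla f(x_k)$.
2. It chooses a subspace $V_k$ with $\dim V_k\le s$ and a point $x\in\{x_0,\dots,x_k\}$, and receives $\nabla^2f(x)|_{V_k}$.

Each choice is an arbitrary Borel function of a random seed and all previous answers. Iteration (1.1) is an $s$-method. A coarse trial step of AML–Newton with unit step length costs one round, whether or not it is accepted.

Put $e_k=\|x_k-x^*\|$. The *lower* and *upper orders* of a run are the $\liminf$ and $\limsup$ of $(\max\{0,\ln(1/e_k)\})^{1/k}$. A method *has order at least $\omega$* if there is an $\varepsilon_0>0$ such that, for every $f\in\mathcal F$ and every $x_0$ with $e_0\le\varepsilon_0$, its lower order is at least $\omega$ with positive probability. We define $\tau(n,s)$ as the supremum of these $\omega$ over all $s$-methods.

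**Lemma 2.1.** *Let $e_k\ge0$ tend to zero. If $e_{k+1}\le Ce_ke_{k-N+1}$ for all large $k$, the lower order is at least $\lambda_N$. If $e_{k+1}\le Ce_k(e_{k-2}+e_{k-3}e_{k-4})$ for all large $k$, it is at least $\lambda_3$.*

*Proof.* Let $1<\omega<\lambda_N$, so that $1+\omega^{1-N}>\omega$. Choose $\delta\in(0,1)$ with $2C\delta^{1+\omega^{1-N}-\omega}\le1$. After a shift of the index, $e_k\le\delta^{\omega^k}$ for $-N-4\le k\le0$. The first recurrence extends this bound to all $k>0$. So does the second, with $N=3$, because $\omega^{-3}+\omega^{-4}\ge\omega^{-2}$ for $\omega\le\lambda_2$. ∎

### 2.2. Coarse Spaces that Determine the Hessian

Call subspaces $S_1,\dots,S_N$ *determining* if the linear map $A\mapsto(A|_{S_1},\dots,A|_{S_N})$ is injective on $\mathbb S^n$. We fix a linear left inverse of this map and call its application *assembly*. If each $A|_{S_i}$ is known with error at most $\delta$, assembly returns $A$ with error $O(\delta)$.

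**Lemma 2.2** ([4, Proposition 3.1]). *If $2s\le n$ and $Ns(s+1)\ge n(n+1)$, then $N$ generic $s$-dimensional subspaces of $\mathbb R^n$ are determining.*

The result in [4] says that no quadric contains the corresponding generic complex projective spaces. The real version follows because injectivity is a Zariski open condition on the basis vectors, and real points are Zariski dense.

## 3. Newton-type Multilevel Methods with Memory

We describe five deterministic methods. Each first spends at most $n^2$ rounds at $x_0$ to learn $\nabla^2f(x_0)$, which does not affect its order. We then restart the count and regard all rounds $k\le0$ as having taken place at $x_0$. Every coarse Hessian is evaluated at the current point. We write $g_k=\nabla f(x_k)$, and a method that finds $g_k=0$ stays at $x_k$.

A determining family $S_1,\dots,S_N$ is extended periodically. When $V_i\supseteq S_i$ in every round, $A_k$ denotes the matrix assembled from rounds $k-N+1,\dots,k$.

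**Method A (assembly).** Take $V_k=S_k$ and $x_{k+1}=x_k-A_k^{-1}g_k$.

**Method B (coarse steps).** Take $V_k=S_k+\operatorname{span}\{A_{k-1}^{-1}g_k\}$ and perform (1.1) on $V_k$.

**Method C (one secant equation, $s=n-1$).** For $k\ge1$ let $d=x_k-x_{k-1}$ and $V_k=d^\perp$. Here $A_k\in\mathbb S^n$ is instead defined by $A_kd=g_k-g_{k-1}$ and $A_k|_{V_k}=\nabla^2f(x_k)|_{V_k}$, with $A_0=\nabla^2f(x_0)$. Set $x_{k+1}=x_k-A_k^{-1}g_k$.

**Method D (split predictor, $s=\lceil n/2\rceil+2$).** Take a determining family $S_1,\dots,S_4$ of dimension at most $h=\lceil n/2\rceil$, any two members of which span $\mathbb R^n$. By Lemma 2.2, generic $h$-dimensional subspaces of $\mathbb R^{2h}$ have both properties there, and a linear surjection onto $\mathbb R^n$ preserves them. In round $k$ proceed as follows.

1. Compute $d=A_{k-1}^{-1}g_k$ and its least-norm decomposition $d=d_1+d_2$ with $d_i\in S_{k-i}$.
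2. Evaluate the coarse Hessian on $V_k=S_k+\operatorname{span}\{d_1,d_2\}$.
3. For $i=1,2$, the projections of $\nabla^2f(x_{k-i})d_i$ onto $S_{k-i}$ and of $\nabla^2f(x_k)d_i$ onto $S_k$ are now known. Fit one vector $a_i$ to these two projections by least squares.
4. Set $x_{k+1}=x_k-d-A_k^{-1}(g_k-a_1-a_2)$.

For the last method, define $m=m(n,s)\in(0,n)$ by

$$(n-m)^2=ms^2.\tag{3.1}$$

Then $\min\{n/2,\,n^2/(4s^2)\}\le m\le n^2/s^2$, so $m\to\infty$ if and only if $n/s\to\infty$.

**Method E (cycles, $m\ge9$).** Let $N=\lceil m\rceil$ and $n'=n-N$. Since $s\sqrt m-1<n'\le s\sqrt m$, we have $2s\le n'$ and $n'(n'+1)\le Ns(s+1)$. Let $u_1,\dots,u_n$ be the coordinate vectors. Lemma 2.2 gives $s$-dimensional spaces $S_1,\dots,S_N$ that are determining within $\operatorname{span}\{u_{N+1},\dots,u_n\}$.

A cycle starts at a point $x$ with known gradient $g$. For $i=1,\dots,N$ it spends one round at $x+\|g\|u_i$ with coarse space $S_i$. It forms $A\in\mathbb S^n$, using symmetrized difference quotients for the first $N$ rows and columns and assembly for the rest. It ends with $K=\lceil m/\ln m\rceil$ steps $x\leftarrow x-A^{-1}\nabla f(x)$, one per round.

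**Proposition 3.1.** *Methods A, B, C, D and E have orders at least $\lambda_N$, $\lambda_{N+1}$, $\lambda_2$, $\lambda_3$ and $(K+1)^{1/(N+K)}$, respectively.*

*Proof.* Let $H=\nabla^2f(x^*)$ and $z_k=x_k-x^*$. Uniformly over $\mathcal F$,

$$g_k=Hz_k+O(e_k^2),\qquad\nabla^2f(x_k)=H+O(e_k).$$

For A–D we assume inductively that $e_0\ge\dots\ge e_k$, with $e_0$ small. The matrices to be inverted are then within $\mu/2$ of $H$. Each recurrence below gives $e_{k+1}\le e_k/2$, which continues the induction and allows us to apply Lemma 2.1.

*Method A.* Here $A_k=H+O(e_{k-N+1})$, so $e_{k+1}=O(e_ke_{k-N+1})$.

*Method B.* The coarse step is the projection of the Newton step onto $V_k$ in the inner product of $\nabla^2f(x_k)$. Its distance from the Newton step is therefore at most

$$\sqrt{M/\mu}\,\big\|(\nabla^2f(x_k)^{-1}-A_{k-1}^{-1})g_k\big\|=O(e_ke_{k-N}).$$

Hence $e_{k+1}=O(e_ke_{k-N})$.

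*Method C.* We have $(A_k-H)d=O(e_{k-1}\|d\|)$ and $(A_k-H)|_{d^\perp}=O(e_k)$. By symmetry $A_k=H+O(e_{k-1})$, so $e_{k+1}=O(e_ke_{k-1})$.

*Method D.* We have $d-z_k=O(e_ke_{k-4})$ and $d_i=O(e_k)$. Since $S_k+S_{k-i}=\mathbb R^n$, step 3 gives $a_i=Hd_i+O(e_ke_{k-i})$. Together with $A_k=H+O(e_{k-3})$, this yields

$$z_{k+1}=(I-A_k^{-1}H)(z_k-d)+O(e_ke_{k-2})=O\big(e_k(e_{k-2}+e_{k-3}e_{k-4})\big).$$

*Method E.* If a cycle starts with a small error $e$, all its points have error $O(e)$, and $A=H+O(e)$. Each of its last $K$ steps multiplies the error by $O(e)$. So $N+K$ rounds reduce the error to $O(e^{K+1})$. ∎

## 4. Convergence Analysis

We now limit the order of an arbitrary $s$-method. The most recent rounds leave some changes of the Hessian undetected. A cutoff at distance $\rho$ hides such a change from the older rounds as well, and the Lipschitz condition allows it to have size about $\rho$. An uncertainty $r$ in the position of $x^*$ then leaves an uncertainty of about $r\rho$ after the next round. The main task is to keep this uncertainty in directions from which the argument can be repeated.

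### 4.1. A Random Strongly Convex Function

Fix $\theta\in(0,1/4]$ and $0<\varepsilon\le\min\{1-\mu,\,M-1,\,L,\,\theta/40\}$. Let $\chi$ be smooth, equal to $1$ for $\|x\|\le3$, and compactly supported in $\{\|x\|<4\}$. For each scale $l\ge1$ let $Y_l$ be a maximal $2^{-l}$-separated subset of $\mathbb B$. For $c\in Y_l$ and multi-indices $|\alpha|\le2$ define

$$\phi_{l,c,\alpha}(x)=l^{-2}\,2^{-3l}\,\chi\big(2^l(x-c)\big)\,\big(2^l(x-c)\big)^\alpha .$$

With independent standard Gaussian coefficients $\xi_{l,c,\alpha}$, put

$$f(x)=\tfrac12\|x\|^2+\kappa G(x),\qquad G=\sum_{l,c,\alpha}\xi_{l,c,\alpha}\,\phi_{l,c,\alpha}.\tag{4.1}$$

Let $\|G\|_{C^3}$ be the largest supremum norm of the derivatives of $G$ of orders $0$ to $3$. The functions of scale $l$ have $C^3$ norm $O(l^{-2})$, and their supports have bounded overlap. Their largest coefficient has expected modulus $O(\sqrt l)$. So the series converges in $C^3$ almost surely, and $\mathbb E\|G\|_{C^3}<\infty$.

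Choose $\kappa>0$ so that the event $\Omega=\{\kappa\|G\|_{C^3}\le\varepsilon\}$ has positive probability. On $\Omega$ we have $f\in\mathcal F$ and $\|x^*\|\le\varepsilon$.

We run an $s$-method on $f$ from $x_0=0$, with an independent seed. To start the inductions below, we set $V_i=\{0\}$ and $x_i=\bar x$ for $i<0$, where $\bar x$ is a fixed point of norm $2$. These rounds supply no answers. For $j\ge0$ define

$$\begin{aligned}\mathcal K_{k,j}&=\{E\in\mathbb S^n:\ E|_{V_i}=0\text{ and }E(x_i-x_k)=0\text{ for }k-j<i\le k\},\\ \mathcal C_{k,j}(y)&=\{E(y-x_k):\ E\in\mathcal K_{k,j},\ \|E\|_F\le1\}.\end{aligned}$$

The set $\mathcal C_{k,j}(y)$ is a centered ellipsoid. It describes changes of the gradient at $y$ that the last $j$ rounds do not detect.

**Lemma 4.1.** *Fix $k\ge-1$, $j\ge0$, $0<r\le\rho\le1$ and $r'>0$. Let $B\subseteq\mathbb B$ depend, in a jointly Borel way, on the seed and the answers up to round $k$. Suppose that every $y\in B$ admits a unit vector $v(y)$ such that*

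- *(a) $\|y-x_i\|\ge\rho$ for all $i\le k-j$;*
- *(b) $r\,v(y)\in\mathcal C_{k,j}(y)$;*
- *(c) $y+tw\notin B$ whenever $|t|\ge r'$ and $\|w-v(y)\|\le\theta$.*

*Then, with $C$ depending only on $n,\chi,\theta,\varepsilon,\kappa$,*

$$\mathbb P(\Omega\cap\{x^*\in B\})\le C\,\frac{r'}{r\rho}\,\ln^2\frac{10}\rho .$$

*Proof.* **Conditioning.** Choose $l$ so that $h=2^{-l}\in(\rho/10,\rho/5]$. Condition on the seed and on all coefficients of the other scales. Each answer is then an affine function of the finite vector $\xi$ of coefficients of scale $l$, and the earlier answers determine this function. By induction on the answers, the law of $\xi$ given the answers up to round $k$ is the standard Gaussian law on the affine space $\mathcal A$ of vectors consistent with them. We bound the probability under this law. The set $B$ is now fixed.

**Localization.** Partition $\mathbb R^n$ into a grid of cubes of diameter $\theta r/20$, and the unit sphere into a fixed finite number of sets of diameter at most $\theta/2$. Split $B$ into finitely many pieces according to the cube containing $y$ and the set containing $v(y)$.

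Fix a nonempty piece, its closure $B'$, a point $y$ of the piece, and $v=v(y)$. If two points of the piece differ by $tw$ with $\|w-v\|\le\theta/2$, then (c) gives $|t|<r'$. Approximating points of $B'$ while keeping $t$ fixed, we obtain

$$y_1,y_2\in B',\quad y_2-y_1=tw,\quad\|w-v\|\le\theta/4\quad\Longrightarrow\quad|t|<r'.\tag{4.2}$$

**An undetected perturbation.** By (b) there is an $E\in\mathcal K_{k,j}$ with $\|E\|_F\le1$ and $E(y-x_k)=rv$. The quadratic $q(x)=\frac12(x-x_k)^\top E(x-x_k)$ vanishes, with its gradient, at every $x_i$ with $k-j<i\le k$. If one of these points is within distance $\rho$ of $y$, then $|q(y)|=\frac r2|(y-x_i)^\top v|\le\rho^2$. Otherwise we replace $q$ by $q-q(y)$. In both cases

$$|q(y)|\le\rho^2,\qquad\|\nabla q(y)\|\le\rho,\qquad\|\nabla^2q\|\le1.\tag{4.3}$$

Choose $c\in Y_l$ with $\|y-c\|\le h$, and put

$$\psi(x)=\gamma\,\chi\big((x-c)/h\big)\,q(x),\qquad\gamma=\rho/(C_1l^2).$$

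By (4.3), the coefficients of $q$ as a polynomial in $(x-c)/h$ are $O(\rho^2)$. Hence, for a large enough constant $C_1$, adding $\psi$ to $f$ amounts to adding to $\xi$ a vector $\zeta\neq0$, and

$$\|\zeta\|\le1,\qquad\sup_x\|\nabla^2\psi(x)\|\le\varepsilon,\qquad\gamma\le\theta/100.$$

The support of $\psi$ lies in the open ball of radius $\rho$ about $y$. By (a), any $x_i$ with $i\le k$ in this ball has $i>k-j$. At such a point $\psi$ and $\nabla\psi$ vanish, and $\nabla^2\psi$ is a multiple of $E$. Only rounds later than $k-j$ can evaluate a coarse Hessian there, and $E$ vanishes on their coarse spaces up to round $k$. Thus $\psi$ changes no answer up to round $k$, and $\zeta$ is parallel to $\mathcal A$.

**Motion of the minimizer.** Suppose that $\Omega$ holds and $x^*\in B'$. For $|t|\le2$ the Hessian of $f_t=f+t\psi$ is everywhere within $3\varepsilon$ of $I$, so its inverse is within $\theta/10$ of $I$. The minimizer $x(t)$ of $f_t$ satisfies

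$$\dot x=-\nabla^2f_t(x)^{-1}\nabla\psi(x).$$

As long as $\|x-y\|\le\theta r/10$, the cutoff equals $1$ near $x$. Then $\nabla\psi(x)=\gamma(rv+E(x-y))$, and consequently

$$\|\dot x+\gamma rv\|\le\gamma r\theta/4.\tag{4.4}$$

The curve starts within $\theta r/20$ of $y$, and under (4.4) it moves by at most $4\gamma r<\theta r/20$. So $\|x(t)-y\|\le\theta r/10$ and (4.4) hold for all $|t|\le2$. Integration gives $x(t)-x(0)=-t\gamma rw$ with $\|w-v\|\le\theta/4$. By (4.2), $x(t)\in B'$ is possible only if $|t|<\Delta:=r'/(\gamma r)$.

**The probability estimate.** Let $F=\Omega\cap\{x^*\in B'\}$. Let $F^+$ be the event that $\|\nabla^2f-I\|\le3\varepsilon$ everywhere and $\|x^*-y\|\le\theta r/10$.

Write $\xi=\xi^\perp+t\zeta$ with $\xi^\perp\perp\zeta$, and condition on $\xi^\perp$. Then $t$ has a centered Gaussian density $\varphi$ of variance at least $1$. Integrating over the unit interval that leads from $t$ toward the origin shows that $\varphi(t)\le2\int_{t-1}^{t+1}\varphi(u)\,du$.

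Let $Z$ be the set of $t$ for which $F$ holds. By the previous step, $Z\cap[u-1,u+1]$ has diameter at most $\Delta$, and it is empty unless $F^+$ holds at $u$. Fubini's theorem gives

$$\int_Z\varphi(t)\,dt\le2\int\varphi(u)\,\big|Z\cap[u-1,u+1]\big|\,du\le2\Delta\,\mathbb P(F^+\mid\xi^\perp).$$

Hence $\mathbb P(F)\le2\Delta\,\mathbb P(F^+)$. The number of pieces for which $F^+$ can hold simultaneously is bounded in terms of $n$ and $\theta$. Summing over the pieces and using $l\le\log_2(10/\rho)$ proves the lemma. ∎

### 4.2. Large Coarse Spaces

The matrix $uu'^\top+u'u^\top$ vanishes on every coarse space that is orthogonal to $u$ or to $u'$. We let one vector handle the even rounds and the other the odd rounds. The perturbation then turns uncertainty along $u'$ into uncertainty along $u$, which is what the next round requires.

**Proposition 4.2.** *Suppose that $j=0$, or that $j=1$ and $s<n$, or that $j=2p$ for an integer $p\ge1$ with $p(s+2)<n$. Then every $s$-method has upper order at most $\lambda_{j+1}$, almost surely on $\Omega$.*

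*Proof.* For $j\le1$ let $W_k=\{x_k\}$. For $j=2p$ let

$$W_k=\operatorname{aff}\{x_{k-2p},\dots,x_k\}+V_{k-1}+V_{k-3}+\dots+V_{k-2p+1}.$$

This affine space has dimension at most $p(s+2)<n$. In all cases $W_{k+1}$ is determined by the seed and the answers up to round $k$.

Fix $\omega>\lambda_{j+1}$ and put $r_k=\delta^{\omega^k}$, with $\delta>0$ so small that $r_{k+1}\le r_k/8$ for $k\ge-1$. For $k\ge-1$ define

$$B_k=\{y\in\mathbb B:\ \operatorname{dist}(y,W_i)\ge r_i\text{ for all }i\le k,\ \ \operatorname{dist}(y,W_{k+1})<r_{k+1}\}.$$

The conditions with $i<0$ hold for all $y\in\mathbb B$. We apply Lemma 4.1 with $\rho=r_{k-j}$, $r=r_k/4$ and $r'=4r_{k+1}$. Condition (a) holds because $x_i\in W_i$.

Let $y\in B_k$ and $z=y-x_k$. Choose a unit normal $u'$ of $W_k$ with $\beta:=u'^\top z=\operatorname{dist}(y,W_k)\ge r_k$. Choose a unit vector $u$ that is arbitrary if $j=0$, orthogonal to $V_k$ if $j=1$, and normal to $W_{k+1}$ if $j=2p$. Put

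$$E=\tfrac12(uu'^\top+u'u^\top),\qquad\text{so that}\qquad\|E\|_F\le1,\quad 2Ez=\beta u+(u^\top z)u'.$$

Then $E\in\mathcal K_{k,j}$. This is immediate for $j\le1$. For $j=2p$ and $k-2p<i\le k$, the point $x_i$ lies in both $W_k$ and $W_{k+1}$, and $V_i$ is parallel to one of them. We take $v(y)=Ez/\|Ez\|$.

If $j\le1$, then $z=\beta u'$ and $2u^\top Ez\ge\beta$, which gives (b). Condition (c) holds because $B_k$ has diameter at most $2r_{k+1}$ and the displacements in (c) have length at least $3r_{k+1}$.

If $j=2p$, then $|u^\top z|\le\operatorname{dist}(y,W_{k+1})<r_{k+1}\le\beta/8$. Hence $\|Ez\|\ge r$, which gives (b), and $\|v(y)-u\|\le1/4$. For $t$ and $w$ as in (c) we have $u^\top w\ge1/2$, and so

$$\operatorname{dist}(y+tw,W_{k+1})\ge|u^\top z+t\,u^\top w|>r_{k+1}.$$

This proves (c).

Summing the bounds from Lemma 4.1, we get

$$\mathbb P\big(\Omega\cap\{e_k<r_k\text{ for some }k\ge0\}\big)\le16C\sum_{k\ge-1}\delta^{(\omega-1-\omega^{-j})\omega^k}\ln^2\frac{10}{r_{k-j}}.$$

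Since $\omega-1-\omega^{-j}>0$, the right side tends to zero with $\delta$. If $e_k\ge r_k$ for all $k$, the upper order is at most $\omega$. It remains to let $\omega$ decrease to $\lambda_{j+1}$ along a sequence. ∎

**Theorem 4.3.** *The optimal order of $s$-methods on $\mathcal F$ satisfies*

$$\tau(n,s)=\begin{cases}2,&s=n,\\ \lambda_2,&s=n-1,\\ \lambda_3,&n/2+2\le s\le n-3,\\ \lambda_5,&n/\sqrt5\le s<n/2-2.\end{cases}$$

*Moreover, $\tau(n,s)\le\lambda_{2p+1}$ for every integer $p\ge1$ with $p(s+2)<n$.*

*Proof.* Fix a method and a radius $\varepsilon_0$, and take $\varepsilon\le\varepsilon_0$ in (4.1). By Proposition 4.2 and Fubini's theorem, there is a single $f\in\mathcal F$ with $e_0\le\varepsilon_0$ on which the upper order is at most $\lambda_{j+1}$ for almost every seed. So $\tau(n,s)\le\lambda_{j+1}$. The four cases use $j=0,1,2,4$.

The four values are attained by Newton's method and by Methods C, D and A, respectively. In the last case $s\ge n/\sqrt5$ implies $5s(s+1)\ge n(n+1)$, so Lemma 2.2 applies with $N=5$. ∎

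### 4.3. Small Coarse Spaces

The matrices of rank two used above stay undetected for about $2n/s$ rounds. A dimension count shows that other matrices stay undetected for nearly $m$ rounds, with $m$ as in (3.1). However, the method has some control over these matrices and may try to make them annihilate the current error. The next lemma supplies directions for which it cannot do so quickly. Its proof adapts the familiar passage from a dense graph to a subgraph of large minimum degree.

**Lemma 4.4.** *For each $n$ there is a $\theta\in(0,1/4]$ with the following property. Let $D\ge1$ be an integer. To every subspace $\mathcal L\subseteq\mathbb S^n$ with $\dim\mathcal L>2Dn$ one can assign a nonempty compact family $\mathcal U(\mathcal L)$ of $D$-dimensional subspaces of $\mathbb R^n$, by a Borel rule with finitely many values, so that the following holds.*

*If $U\in\mathcal U(\mathcal L)$ and $\mathcal L'\subseteq\mathcal L$ is a subspace of codimension at most $D^2$, then there is a unit vector $v\in U$ such that, whenever $\|w-v\|\le\theta$,*

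$$\{Ew:\ E\in\mathcal L',\ \|E\|_F\le1\}\supseteq\theta\,(U'\cap\mathbb B)\quad\text{for some }U'\in\mathcal U(\mathcal L).$$

*Proof.* Fix $D$ and $\mathcal L_0$ with $\dim\mathcal L_0>2Dn$. We first construct one family and one constant that work for all $\mathcal L$ near $\mathcal L_0$.

For a subspace $S\subseteq\mathbb R^n$ let $\mathcal L_0[S]$ consist of the matrices in $\mathcal L_0$ with range in $S$. Choose $S$ to maximize

$$\dim\mathcal L_0[S]-2D\dim S,$$

and put $\mathcal M=\mathcal L_0[S]$. The maximum is positive. Since $\dim\mathcal M\le(\dim S)^2$, it follows that $\dim S>D$.

Let $U_0\subseteq S$ have an orthonormal basis $v_1,\dots,v_D$. The map $E\mapsto(Ev_1,\dots,Ev_D)$ on $\mathcal M$ has kernel $\mathcal L_0[S\cap U_0^\perp]$. By the choice of $S$, its rank is at least $2D^2$. On any subspace $\mathcal M'\subseteq\mathcal M$ of codimension at most $D^2$, its rank is still at least $D^2$. So one of the maps $E\mapsto Ev_i$ has rank at least $D$ on $\mathcal M'$.

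Consider the $D$-th singular value of $E\mapsto Ev_0$ on $\mathcal M'$, maximized over unit vectors $v_0\in U_0$. This is a positive continuous function on the compact set of pairs $(\mathcal M',U_0)$. It is therefore at least $5c$ for some $c\in(0,1/5]$.

Let $\mathcal U$ be the family of $D$-dimensional subspaces whose unit vectors are all within distance $c$ of $S$. It is nonempty and compact. Consider the spaces $\mathcal L=Q\mathcal L_0$, where $Q$ is an orthogonal operator on $\mathbb S^n$ with $\|Q-\mathrm{id}\|<c^2/2$. They form an open neighborhood of $\mathcal L_0$ in its Grassmannian.

Given such an $\mathcal L$, together with $U\in\mathcal U$ and $\mathcal L'$, let $\mathcal M'=\mathcal M\cap Q^{-1}\mathcal L'$ and let $U_0$ be the orthogonal projection of $U$ onto $S$. Then $\mathcal M'$ has codimension at most $D^2$ in $\mathcal M$, and $\dim U_0=D$. Let $v_0\in U_0$ be a maximizing vector as above. Let $v\in U$ be the unit vector whose projection is a positive multiple of $v_0$, so that $\|v-v_0\|\le2c$. For $\|w-v\|\le c$ and $E\in\mathcal M'$ with $\|E\|_F\le1$,

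$$\|(QE)w-Ev_0\|\le3c+c^2/2\le4c,\qquad\operatorname{dist}((QE)w,S)\le\|(QE-E)w\|\le c^2.$$

By the first estimate, the map $E\mapsto(QE)w$ on $\mathcal M'$ has $D$-th singular value at least $c$. The image of the unit ball thus contains $c(U'\cap\mathbb B)$ for some $D$-dimensional $U'$. By the second estimate, $U'\in\mathcal U$. Since $Q\mathcal M'\subseteq\mathcal L'$, the claim holds on this neighborhood with any $\theta\le c$.

Only finitely many values of $D$ and $\dim\mathcal L$ occur. By compactness, finitely many neighborhoods cover all cases. We assign to $\mathcal L$ the family of the first neighborhood containing it, and take $\theta$ to be the least of the constants $c$. ∎

From now on, (4.1) is constructed with this $\theta$.

**Proposition 4.5.** *For every $\eta\in(0,1/2)$ there is an $m_0$ such that, if $m(n,s)\ge m_0$, every $s$-method has upper order at most $\exp\big(\frac{\ln m}{(1-2\eta)m}\big)$, almost surely on $\Omega$.*

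*Proof.* Split each round into two. The first evaluates the function and gradient, with coarse space $\{0\}$. The second repeats the point and evaluates the coarse Hessian. In the resulting $s$-method, both the point and the coarse space of a round are determined before that round. Indices refer to this method until the last paragraph.

**Parameters.** Put

$$D=\lfloor\eta^2n/11\rfloor,\quad J=\lceil432/\eta^4\rceil,\quad K=2\lfloor(1-\eta)m/J\rfloor,\quad\nu=JK/2,\quad T=K^{1/J}.$$

Recall that $n>m$. For $m_0$ large we have $D\ge\eta^2n/12$, $T\ge5$, $J\le m$ and $(1-2\eta)m\le\nu\le(1-\eta)m$.

Block $b\ge0$ consists of the rounds $k=bK+i$ with $0\le i<K$. For such $k$ define

$$\mathcal L_b=\mathcal K_{bK-1,\,JK},\qquad j_k=JK+i+1,\qquad r_k=\delta^{T^b(3+2i/K)},$$

where $\delta\in(0,1)$. The constraints of both $\mathcal L_b$ and $\mathcal K_{k,j_k}$ begin at round $(b-J)K$.

The constraints of $\mathcal L_b$ involve at most $\nu$ distinct points and $\nu$ nonzero coarse spaces. By (3.1),

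$$(n-\nu)^2-\nu s^2\ge\eta(n-m)^2+\eta^2m^2\ge\eta^2n^2/2,\qquad\nu s\le\sqrt m\,(n-m)\le n^{3/2}.$$

Consequently, for $m_0$ large,

$$\dim\mathcal L_b\ge\tfrac12(n-\nu)^2-\tfrac12\nu s(s+1)\ge\tfrac14\eta^2n^2-\tfrac12n^{3/2}>2Dn.$$

Each further round adds at most $n+s^2$ linear constraints, and $m(n+s^2)\le n^2$ by (3.1). Hence, for $k$ in block $b$ and any $y$, the subspace

$$\mathcal L'_k(y)=\{E\in\mathcal K_{k,j_k}:\ E(y-x_k)=0\}\subseteq\mathcal L_b$$

has codimension at most $(K+1)(n+s^2)\le3n^2/J\le D^2$.

**The invariant.** For $k$ in block $b$, call $y$ *$k$-mobile* if

$$\mathcal C_{k,j_k}(y)\supseteq r_k(U\cap\mathbb B)\quad\text{for some }U\in\mathcal U(\mathcal L_b).$$

This is a Borel condition determined before round $k$. It implies

$$\|y-x_k\|\ge r_k\ge\delta^{T^{b+1}}.\tag{4.5}$$

For $k\ge-1$ let $B_k$ be the set of $y\in\mathbb B$ that are $k'$-mobile for all $0\le k'\le k$ but are not $(k+1)$-mobile. Write $k+1=bK+i$ with $0\le i<K$. We apply Lemma 4.1 to $B_k$ with $r'=r_{k+1}/\theta$ and

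$$(j,\rho,r)=\begin{cases}\big(j_k,\ \delta^{T^{b-J}},\ r_k\big),&i\ge1,\\[2pt] \big(0,\ \delta^{T^b},\ \tfrac12\delta^{T^b}\big),&i=0.\end{cases}$$

In both cases $r\le\rho$. Condition (a) follows from (4.5), and from $\|\bar x\|=2$ for negative rounds.

For $y\in B_k$ there is a $U\in\mathcal U(\mathcal L_b)$ with $r(U\cap\mathbb B)\subseteq\mathcal C_{k,j}(y)$. If $i\ge1$, this is $k$-mobility. If $i=0$, any $U$ in the family works, since $\mathcal C_{k,0}(y)\supseteq\frac12\|y-x_k\|\,\mathbb B$. Indeed, for unit vectors $z$ and $u$, the matrix $uz^\top+zu^\top-(u^\top z)zz^\top$ maps $z$ to $u$ and has Frobenius norm at most $\sqrt2$.

Let $v(y)\in U$ be the vector given by Lemma 4.4 for $\mathcal L'=\mathcal L'_{k+1}(y)$. Then (b) holds. For $E\in\mathcal L'$ we have

$$E(y+tw-x_{k+1})=tEw.$$

Thus $y+tw$ is $(k+1)$-mobile whenever $|t|\ge r'$ and $\|w-v(y)\|\le\theta$. This proves (c).

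**Summation.** Since $T^J=K$, in both cases

$$\frac{r'}{r\rho}\le\frac2\theta\,\delta^{T^b/K},\qquad\rho\ge\delta^{T^b}.$$

The sum over $k$ of the bounds from Lemma 4.1 therefore tends to zero with $\delta$. On $\Omega$, if $x^*$ lies in no $B_k$, then (4.5) holds with $y=x^*$ for all $k\ge0$. Returning to the original rounds, the upper order is almost surely on $\Omega$ at most

$$T^{2/K}=\exp\Big(\frac{\ln K}{\nu}\Big)\le\exp\Big(\frac{\ln m}{(1-2\eta)m}\Big).\qquad∎$$

**Theorem 4.6.** *Let $m$ be given by (3.1). As $n/s\to\infty$, uniformly in $s\ge1$, the optimal order of $s$-methods on $\mathcal F$ satisfies*

$$\tau(n,s)=1+(1+o(1))\frac{\ln m}{m}.$$

*If also $s/\sqrt n\to\infty$, these asymptotics are attained by Method B, all of whose steps have the form (1.1).*

*Proof.* Proposition 4.5 and the Fubini argument of Theorem 4.3 give $\ln\tau\le(1+o(1))\ln m/m$. Method E, with $K=\lceil m/\ln m\rceil$, gives

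$$\ln\tau\ge\frac{\ln(K+1)}{\lceil m\rceil+K}=(1+o(1))\frac{\ln m}m.$$

If $s/\sqrt n\to\infty$, then $m=o(n)$ and so $m\sim n^2/s^2$. Lemma 2.2 provides a determining family of $N=\lceil n(n+1)/(s(s-1))\rceil\sim m$ spaces of dimension $s-1$. With this family, Method B is an $s$-method of order at least $\lambda_{N+1}$. Finally, $\lambda_{N+1}^N(\lambda_{N+1}-1)=1$ implies $\lambda_{N+1}-1\sim\ln N/N$. ∎

For $s=o(\sqrt n)$, equation (3.1) gives $m\sim n$. Both formulas in (1.2) follow.

### 4.4. Discussion of the Convergence Results

Gradients alone give the order $1+(1+o(1))\ln n/n$, by running Method E with $N=n$ and no coarse spaces. This is the classical scheme of [2, 14]. Coarse Hessians of dimension $o(\sqrt n)$ therefore add nothing to the leading term.

The quadratic rate of AML–Newton is consistent with our results, since that method may use the fine level. The next corollary limits what additional trial steps can do in its place.

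**Corollary 4.7.** *Let $p\ge1$ be an integer with $p(s+2)<n$. Consider any method whose iterations consist of finitely many rounds of coarse dimension at most $s$ and, optionally, a full Hessian at a point already evaluated. Almost surely on $\Omega$, a quadratically convergent run either evaluates infinitely many full Hessians or uses, in the lower limit of the averages, at least $\ln2/\ln\lambda_{2p+1}$ rounds per iteration.*

*Proof.* Simulate each full Hessian by $n^2$ rounds. If there are finitely many of them, the limiting averages do not change. Let the $i$-th iterate be evaluated in round $k_i$. Quadratic convergence gives $\ln(1/e_{k_i})\ge c\,2^i$ for some $c>0$ and all large $i$. By Proposition 4.2, $\limsup_i2^{i/k_i}\le\lambda_{2p+1}$. ∎

The bound exceeds $2.46$ for $s<n/2-2$, and it exceeds $3$ for $s<n/3-2$. For $n\ge90$ the second range includes the choice $s=\lceil0.3n\rceil$ used in the experiments of [16].

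On $\Omega$ the functions (4.1) are self-concordant, so our limits on the order also apply to the self-concordant class studied in [16]. We do not claim them for classes with more than three derivatives.

### 4.5. Relation to the Randomized Subspace Newton Method

Theorem 4.10 of [16] asserts that, for Johnson–Lindenstrauss operators, a step (1.1) satisfies $\|\nabla f(x_{k+1})\|\le CL\mu^{-2}\|\nabla f(x_k)\|^2$ with high probability. For $s<n$ this assertion does not hold.

To see this, take $f(x)=\frac12\|x\|^2$, for which every $L>0$ is admissible. Letting $L\to0$ would give $x_1=0$ with positive probability. That requires $x_0\in V_0$, which by Fubini's theorem has probability zero for almost every $x_0$. One gap in the proof in [16] is that it applies the Johnson–Lindenstrauss estimate to $\nabla f(x_{k+1})$, a vector that depends on $R_k$. The deterministic rates in [16] do not use this argument.

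Proposition 4.2 shows that a better distribution cannot restore the quadratic rate. Even when $R_k$ depends on the entire history, the order on $\mathcal F$ is at most $\lambda_2$, and it is at most $\lambda_3$ once $s\le n-3$. Adaptive operators do improve on the linear rate found in [6] for Gaussian sketches: Method B has order greater than one for every $s\ge2$, since finitely many lines already form a determining family.

## 5. Conclusions

For strongly convex functions with bounded and Lipschitz continuous Hessians, we determined the optimal order per gradient and coarse Hessian. The answer is exact for all but at most five coarse dimensions $s\ge n/\sqrt5$, and asymptotically sharp as $n/s\to\infty$. The following questions remain open.

1. What is $\tau(n,s)$ for $s=n-2$ and for the four integers in $[n/2-2,\,n/2+2)$? For large $n$, our results place it in $[\lambda_3,\lambda_2]$ and $[\lambda_5,\lambda_3]$, respectively.
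2. How far below $n/\sqrt5$ does the value $\lambda_5$ persist? By Theorem 4.3 it is lost once $s<n/3-2$.
3. Which orders are possible when memory and arithmetic are restricted to those of a single coarse step?
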